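\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator*{\avg}{avg}

\title{Distribution Learning Can Require Storing the Entire Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case memory needed to learn a finite class of distributions from a stream. A class of $2^d$ distributions over $L$-bit examples can be learned to accuracy $\eps$ by storing $O(d/\eps^2)$ examples, which takes $O(Ld/\eps^2)$ bits. The best previous lower bound that we know of is $\Omega(Ld/\eps)$. We show that storing the sample is optimal, including the leading constant: for some classes, saving a $\gamma$ fraction of that memory raises the sample complexity to $2^{\Theta(\gamma^2d)}$. The same threshold holds for interactive distributed learning, and allowing $q$ passes lowers the memory bound by a factor of at most $2q-1$.

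We also give an explicit class that is hard up to a factor $O(\log(1/\eps))$, and derive consequences for agnostic learning.
\end{abstract}

\section{Introduction}

In distribution learning, an algorithm knows a class $\cC$, receives independent examples from an unknown $p\in\cC$, and must produce a distribution within total variation distance $\eps$ of $p$. When $\cC$ has $2^d$ members, $O(d/\eps^2)$ examples are enough~\cite{DL01}. The standard learners keep all of these examples and then search the class. If an example has $L$ bits, they spend $O(Ld/\eps^2)$ bits of memory on an answer that is $d$ bits long.

There are reasons to suspect that most of this memory is wasted. The factor $1/\eps^2$ is the price of averaging, and an average can be kept in a counter. Many classes have compression schemes, in which a few examples and bits describe the target to high accuracy~\cite{ABH20}. In realizable binary classification, boosting makes the memory polylogarithmic in $1/\eps$~\cite{Sch90}.

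Some memory is nevertheless necessary. Following Raz's lower bound for parities~\cite{Raz16}, Garg, Raz, and Tal~\cite{GRT18} found classes that require $\Omega(Ld)$ bits or exponentially many examples. Garg, Kothari, Liu, and Raz~\cite{GKLR21} raised this to $\Omega(Ld/\eps)$ by adding label noise, and conjectured that the right dependence for noisy parities is $1/\eps^2$. Their bound leaves open the possibility that every finite class can be learned in an $\eps$ fraction of the space that its sample occupies. This is the problem that we settle:
\begin{quote}
\emph{Can a sample-efficient learner always use substantially less memory than it takes to store the sample?}
\end{quote}
Computation is free throughout, so the question is purely about information. The answer is no, in two strong senses.
\begin{itemize}
\item For some classes, a one-pass learner cannot save even one percent of the memory occupied by an optimal-size sample, unless it reads exponentially many examples.
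\item Interaction does not remove the obstacle. Distributed learners must communicate the same number of bits, and $q$-pass learners need a $1/(2q-1)$ fraction of it, for every $q$.
\end{itemize}

\subsection{Definitions of Bounded-Memory Learning}

A learner \emph{learns $\cC$ to accuracy $\eps$ from $N$ examples} if, for every $p\in\cC$, given $Z=(z_1,\dots,z_N)\sim p^N$, it outputs $\hat p$ with $\dtv(\hat p,p)\le\eps$ with probability at least $2/3$. The output need not lie in $\cC$. In each of the following models, all rules may depend arbitrarily on $\cC$ and on a shared random string that is not charged for.

\begin{definition}[Streaming learner]
A \emph{$q$-pass learner with memory $S\ge1$} reads $z_1,\dots,z_N$ in this order, $q$ times. It holds a state in $\{0,1\}^S$, which it updates as a function of the time, the old state, and the current example. Its output is a function of the final state.
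\end{definition}

\begin{definition}[Blackboard learner]
Each of $N$ players holds one example. The players write bits on a public board. The contents of the board determine who writes next, when to stop, and the output. The \emph{communication} is the largest possible number of bits written.
\end{definition}

We prove our lower bounds in a third model, which contains the other two.

\begin{definition}[Line protocol]
Players $1,\dots,N$ sit on a line, and player $i$ holds $z_i$. In each of $T$ steps, a predetermined player sends a message to a predetermined neighbor. The message is a function of the sender's example and of all messages that it has received so far. At the end, player $N$ computes the output from the same information. The protocol has \emph{load} at most $B$ if, for each player and each random string, the sequence of all messages received by that player takes at most $2^B$ values.
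\end{definition}

\subsection{Results and Techniques}

Our main result locates a sharp threshold at the size of the sample.

\begin{theorem}[Informal]\label{inf:main}
Let $L$ be much larger than $d$, and let $L/\eps$ be subexponential in $d$. There is a class of $2^d$ distributions that is learnable to accuracy $\Theta(\eps)$ from $(1+o(1))n^*$ examples, where $n^*=\Theta(d/\eps^2)$, but for which a one-pass learner with $(1-\gamma)n^*L$ bits needs $2^{\Theta(\gamma^2d)}$ examples. The lower bound also holds for blackboard learners with communication $(1-\gamma)n^*L$, and for $q$-pass learners with memory $(1-\gamma)n^*L/(2q-1)$.
\end{theorem}

The class consists of randomly chosen Boolean functions observed through label noise. Being finite, it has a compression scheme with no examples and $d$ bits. Thus a short description of the target does not yield a sample-efficient learner with small memory.

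The proof assigns to each message a list of examples that the conversation has nearly revealed. An example is nearly revealed if it has been narrowed down to $2^{O(d)}$ possibilities out of $2^L$. This costs almost $L$ bits per example, so the lists have length little more than $B/L$. We then show that, for most targets, the likelihood of a conversation is essentially bounded by the likelihood of the listed examples. An example that drops off a list takes its evidence with it. Evidence therefore cannot accumulate along the line, and no player learns more than $B/L$ examples would teach it. Section~\ref{sec:main} has the details.

Randomness in the construction can be replaced by small bias.

\begin{theorem}[Informal]\label{inf:explicit}
For an explicit class of $2^d$ distributions, every $q$-pass learner needs memory $\Omega\big(Ld/(q\eps^2\log(2/\eps))\big)$, unless $qN\ge2^{\Omega(d/\log(2/\eps))}$.
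\end{theorem}

This includes noiseless learning of a Boolean function. See Section~\ref{sec:explicit}. Finally, the bounds transfer to agnostic learning, in Section~\ref{sec:agnostic}.

\begin{theorem}[Informal]\label{inf:agnostic}
The worst-case memory for one-pass, sample-efficient hypothesis selection or agnostic classification with $2^d$ hypotheses is $\Theta(Ld/\eps^2)$.
\end{theorem}

\paragraph{Scope.}
Our result concerns the worst case over classes. We do not prove the conjecture of~\cite{GKLR21} for parities themselves. Our method needs the values of a random target at a few distinct points to be nearly independent, and linearity prevents this.

\subsection{Related Work}

Memory and communication limits on learning were studied by Shamir~\cite{Sha14} and by Steinhardt, Valiant, and Wager~\cite{SVW16}. Raz's theorem~\cite{Raz16} was extended to broad families of problems in~\cite{Raz17,MM18,BOY18,GRT18}. The closest one-pass result to ours is the $\Omega(Ld/\eps)$ bound of~\cite{GKLR21}. A recent single-pass framework for testing problems appears in~\cite{Mem26}.

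For several passes, Garg, Raz, and Tal~\cite{GRT19} treated $q=2$. Lyu, Tal, Wu, and Yang~\cite{LTWY23} proved quadratic memory bounds for parities and related classes for every constant $q$, with constants that deteriorate rapidly as $q$ grows. Our bounds apply to a narrower family of classes, but lose only a factor $2q-1$.

Information-complexity arguments give memory and communication bounds for natural estimation problems~\cite{BGM16,DS18,BBS22}. The resulting memory bounds weaken as the number of examples grows, whereas ours persist up to exponentially many. Aliakbarpour, Bun, and Smith~\cite{ABS23} give a nearly tight tradeoff for hypothesis selection at constant accuracy, when the length of an example is unrestricted. Communication measured in examples is studied for classification in~\cite{KLMY19}.

Several ingredients of our proof have a history. Revealing likely values until none remain is the heavy-query technique of~\cite{IR89,BM09}, and is related to presampling~\cite{Unr07} and lifting~\cite{GPW17}. Discarding probability mass on which one target has become too likely is in the spirit of Raz's truncated paths~\cite{Raz17}. The property that we need from random functions is a form of soft covering~\cite{Wyn75,Cuf16}. The explicit class is a small-bias construction from~\cite{NN93,AGHP92}. Corollary~\ref{cor:robust} uses the identifying atoms of Ben-David, Bie, Kamath, and Lechner~\cite{BBKL23}.

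\section{Learnability Does Not Imply Learnability in Less Space than the Sample}
\label{sec:main}

Put $M=2^d$ and $D=\ln M$. For $\eps\in(0,1/2]$, let
\[
\kappa=\tfrac{1+\eps}{2}\ln(1+\eps)+\tfrac{1-\eps}{2}\ln(1-\eps),
\qquad n^*=D/\kappa .
\]
We have $\eps^2/2\le\kappa\le\eps^2$, and so $D/\eps^2\le n^*\le2D/\eps^2$.

\begin{theorem}[Formal version of Theorem~\ref{inf:main}]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\eps\in(0,1/2]$ and $\gamma\in(0,1/4]$, and let $d,L$ be positive integers with
\begin{equation}\label{eq:range}
L\ge 40d/\gamma,\qquad L/\eps\le 2^{c\gamma^2d}.
\end{equation}
There is a class of $2^d$ distributions on $\{0,1\}^L\times\{\pm1\}$ for which the following hold at accuracy $\eps/5$.
\begin{enumerate}
\item The class is learnable from $\lceil(1+\gamma)n^*\rceil$ examples.
\item Every $q$-pass learner that uses at most $2^{c\gamma^2d}$ examples has memory $S$ satisfying
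\[
(2q-1)S>(1-\gamma)n^*L .
\]
Every blackboard learner that uses at most $2^{c\gamma^2d}$ examples has communication greater than $(1-\gamma)n^*L$.
\item There is a one-pass learner with memory at most $(1-\gamma)n^*L$ that uses at most $2^{100\gamma^2d}$ examples.
\end{enumerate}
\end{theorem}

By item 1, storing or broadcasting the sample costs $\lceil(1+\gamma)n^*\rceil(L+1)$ bits. Item 2 therefore has the right leading constant for one-pass and blackboard learners. Item 3 shows that its exponent has the right order.

We will repeatedly use two consequences of~\eqref{eq:range}. First, $n^*L\le(L/\eps)^2\le M^{2c\gamma^2}$. Second, $\gamma^2d\ge1/c$, so choosing $c$ small makes $\gamma^2d$ larger than any given constant.

\paragraph{The construction.}
An \emph{example} is a pair $z=(a,b)$ with \emph{instance} $a\in\{0,1\}^L$ and label $b\in\{\pm1\}$. Given functions $f_x:\{0,1\}^L\to\{\pm1\}$ for $x\in[M]$, and $\eps\in(0,1]$, define
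\[
\ell_x(a,b)=1+\eps bf_x(a),\qquad p_x(z)=2^{-L-1}\ell_x(z),\qquad \cC_f=\{p_x:x\in[M]\}.
\]
Write $\avg$ for a uniform average, and $\langle f,f'\rangle=\avg_af(a)f'(a)$. Then
\begin{equation}\label{eq:tv}
\dtv(p_x,p_{x'})=\tfrac{\eps}{2}\big(1-\langle f_x,f_{x'}\rangle\big).
\end{equation}
For a list $K$ of examples, let $\ell_x(K)$ be the product of $\ell_x$ over its entries. Juxtaposition of lists denotes concatenation. A collection of lists is \emph{repetition-free} if no instance occurs twice in their concatenation.

The next definition isolates what the lower bound needs. The functions $g_x$ and $h_x$ will be truncations of $\ell_x$. Condition (iii) says that knowing a list only up to $M$ disjoint alternatives provides almost no evidence.

\begin{definition}\label{def:mix}
The class $\cC_f$ is \emph{$(\tau,\theta)$-mixing} if there are functions $g_x,h_x$ from lists of length at most $\tau+1$ to $[0,M]$, invariant under reordering, with the following properties.
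\begin{itemize}
\item[(i)] $g_x(\emptyset)=1$, and $g_x(K)\ell_x(z)\le h_x(Kz)$ whenever $|K|\le\tau$.
\item[(ii)] For every distribution $\hat p$ and list $U$, we have $\avg_xh_x(U)\one\{\dtv(\hat p,p_x)\le\eps/5\}\le\theta$.
\item[(iii)] For all repetition-free $R,K,E_1,\dots,E_M$ with $|RKE_i|\le\tau$ for every $i$,
\[
\avg_x\ g_x(R)\Big(\avg_ih_x(KE_i)-(1+\theta)g_x(K)\Big)_+\le\theta .
\]
\end{itemize}
Empty lists are allowed throughout.
\end{definition}

The theorem rests on three claims.

\begin{claim}\label{cl:lower}
Suppose that $\cC_f$ is $(\tau,\theta)$-mixing, where $\tau\ge3$ is an integer, $\tau(\tau+1)+2\le\theta M$, and $L\ge20d$. Then no line protocol with $N,T\le1/(10\theta)$ and load $B\le(\tau-3)(L-6d)$ learns $\cC_f$ to accuracy $\eps/5$.
\end{claim}

\begin{claim}\label{cl:random}
Under the hypotheses of Theorem~\ref{thm:main}, there is a family $f$ with $|\langle f_x,f_{x'}\rangle|\le1/M$ for all $x\ne x'$, such that $\cC_f$ is $(\tau,\theta)$-mixing for
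\[
\tau=\lfloor(1-\gamma/2)n^*\rfloor,\qquad\theta=M^{-\gamma^2/1000}.
\]
\end{claim}

\begin{claim}\label{cl:upper}
Under the hypotheses of Theorem~\ref{thm:main}, if $|\langle f_x,f_{x'}\rangle|\le1/M$ for all $x\ne x'$, then $\cC_f$ satisfies items 1 and 3.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the family from Claim~\ref{cl:random}. By Claim~\ref{cl:upper}, only item 2 remains.

A $q$-pass learner gives a line protocol. The state travels to the right during each pass, and is relayed back between passes. The load is at most $(2q-1)S$, and $T\le2qN$.

A blackboard learner with communication $B$ also gives a line protocol. For each bit, make one sweep to the right and one to the left. A player forwards the new bit if it knows it, and a blank otherwise. All messages are determined by the final board, so the load is at most $B$, and $T\le2BN$.

A learner that violates item 2 thus yields a protocol with load at most $(1-\gamma)n^*L$ and
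\[
N,T\le2n^*L\cdot M^{c\gamma^2}\le2M^{3c\gamma^2}\le1/(10\theta).
\]
For small $c$ we have $\tau(\tau+1)+2\le\theta M$ and $\tau-3\ge(1-3\gamma/4)n^*$. Also $L\ge20d$ and $L-6d\ge(1-\gamma/4)L$. The load is therefore at most $(\tau-3)(L-6d)$, which contradicts Claim~\ref{cl:lower}.
\end{proof}

\subsection{Proof of Claim~\ref{cl:lower}}

We show that the success probability, averaged over $x\in[M]$, is at most $1/2$. It suffices to do this for deterministic protocols. Let $\P_0,\E_0$ refer to independent uniform examples, and let $\E_x$ refer to $Z\sim p_x^N$. Thus $\E_xY=\E_0[\ell_x(Z)Y]$.

A \emph{side} is a proper prefix or a proper suffix $A$ of the line, possibly empty. Write $\bar A$ for its complement and $Z_A$ for its examples. Let $\Pi_A^t=\Pi_{\bar A}^t$ be the messages that cross between $A$ and $\bar A$ in the first $t$ steps. A random variable is \emph{$A$-local at time $t$} if it is a function of $(Z_A,\Pi_A^t)$. By Proposition~\ref{prop:rect}, $A$-local and $\bar A$-local variables are independent given $\Pi_A^t$.

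\subsubsection*{Step 1: Lists of nearly revealed examples}

For each side $A$ we maintain an $A$-local list $K_A^t$ of at most $\tau$ examples, held by distinct players of $A$. All lists start empty, and the empty side always has the empty list.

Suppose that player $j$ sends the message at step $t$. Let $A$ be the side that contains $j$ but not the receiver, and let $A'=A\setminus\{j\}$. Only the list of $A$ changes at this step. Set
\[
U=K_{A'}^{t-1}z_j,\qquad\Pi=\Pi_A^t.
\]
We move entries of $U$, one at a time, into a list $K$ that starts empty.

Let $\mathcal V(\pi,K)$ be the event that $\Pi=\pi$ and that this procedure holds the list $K$ at some stage. Call an instance $a$ \emph{heavy for $(\pi,K)$} if
\[
\P_0\big(a\text{ occurs among the entries not yet moved at that stage}\ \big|\ \mathcal V(\pi,K)\big)>M^{-4}.
\]
While $|K|<\tau$ and some remaining entry has a heavy instance, move the first such entry. The procedure and the heavy instances are defined together by induction on $|K|$. Let $K_A^t$ be the final list. It is a function of $(\Pi,U)$, and hence is $A$-local at time $t$.

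When discussing step $t$, we abbreviate
\[
K=K_A^t,\qquad E=\text{the entries of $U$ that were not moved},\qquad R=K_{\bar A}^t=K_{\bar A}^{t-1}.
\]
Call $(R,K,E)$ \emph{good} if it is repetition-free and $|RKE|<\tau$. We claim that
\begin{equation}\label{eq:good}
\P_0\big((R,K,E)\text{ is not good}\big)\le2M^{-3}.
\end{equation}

The hypotheses give $N\le M$ and $\tau+1\le M$. The entries of $RKE$ belong to distinct players, so a repeated instance has probability at most $N^22^{-L}\le M^{-3}$.

If $|RKE|\ge\tau$, then some prefixes of $K_{A'}^{t-1}$ and $R$ have total length exactly $\tau-1$. We count the possible pairs of prefixes. The example of player $j$ and the messages that it receives take at most $2^{B+L+1}$ values. They determine the transcripts on both of its edges, including the two transcripts with which these lists were selected. There are at most $\tau$ choices for the two lengths. At most $(\tau+1)M^4$ instances are heavy for any one pair $(\pi,K)$, so each successive entry has at most $2M^5$ possible values. Finally, a fixed list of $\tau-1$ examples occurs at distinct positions of $Z$ with probability at most $(N2^{-L-1})^{\tau-1}$. Hence
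\[
\P_0(|RKE|\ge\tau)\le2^{B+L+1}\,\tau\,\big(M^62^{-L}\big)^{\tau-1}
\le2^{L+1+d-2(L-6d)}\le M^{-3}.
\]
This proves~\eqref{eq:good}.

\subsubsection*{Step 2: Dropped examples carry little evidence}

We next show that, at every step,
\begin{equation}\label{eq:drop}
\avg_x\ \E_0\Big[g_x(R)\big(\E_0[h_x(U)\mid\Pi,K]-(1+\theta)g_x(K)\big)_+\Big]\le2\theta .
\end{equation}
Since $U$ and $R$ are independent given $\Pi$, we may add $R$ to the inner conditioning. For fixed values $\pi,K,R$, let $\nu_{\pi,K,R}(E)$ be the $\P_0$-probability of the outcome $(\pi,K,R,E)$. For a nonnegative measure $\nu$ on lists, put
\[
F_{K,R}(\nu)=\avg_x\ g_x(R)\Big(\sum_E\nu(E)\big[h_x(KE)-(1+\theta)g_x(K)\big]\Big)_+ .
\]
The left side of~\eqref{eq:drop} equals $\sum_{\pi,K,R}F_{K,R}(\nu_{\pi,K,R})$. The functional $F_{K,R}$ is subadditive and positively homogeneous. It is also at most $M^2$ times the total mass of its argument.

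Fix $\pi,K,R$, and let $\nu$ be the restriction of $\nu_{\pi,K,R}$ to those $E$ for which $(R,K,E)$ is good. In such an outcome $|K|<\tau$, so the procedure stopped because no instance of $E$ was heavy. Consequently, for every instance $a$,
\[
\nu\{E:a\text{ occurs in }E\}\le\beta_{\pi,K,R}:=M^{-4}\,\P_0(\mathcal V(\pi,K))\,\P_0(R\mid\Pi=\pi).
\]
Indeed, the left side is zero if $a$ is heavy. Otherwise the bound follows from the definition of heaviness and conditional independence. Each run of the procedure holds at most $\tau+1$ different lists, so
\[
\sum_{\pi,K,R}\beta_{\pi,K,R}\le(\tau+1)M^{-4}.
\]

We now decompose $\nu$. As long as its mass exceeds $M\tau\beta_{\pi,K,R}$, we can greedily choose $E_1,\dots,E_M$ from its support so that no two share an instance. This is because the earlier choices contain at most $M\tau$ instances, and so exclude mass at most $M\tau\beta_{\pi,K,R}$. The empty list may be chosen repeatedly. Subtract the largest multiple of $\avg_i\delta_{E_i}$ that keeps $\nu$ nonnegative, where $\delta_E$ is the point mass at $E$. This shrinks the support, so the process ends.

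By (iii), each subtracted piece contributes at most $\theta$ times its mass. Summed over $\pi,K,R$, the leftover mass is at most $\tau(\tau+1)M^{-3}$. By~\eqref{eq:good}, the outcomes that are not good have mass at most $2M^{-3}$. The left side of~\eqref{eq:drop} is therefore at most
\[
\theta+\frac{\tau(\tau+1)+2}{M}\le2\theta .
\]

\subsubsection*{Step 3: The lists bound the likelihood}

For each side $A$ and target $x$, we construct an $A$-local weight $W_{A,x}^t\in[0,1]$ such that
\begin{equation}\label{eq:inv}
\E_0\big[\ell_x(Z_A)W_{A,x}^t\ \big|\ \Pi_A^t,K_A^t,Z_{\bar A}\big]\le(1+\theta)^tg_x(K_A^t).
\end{equation}
By conditional independence, the left side is unchanged if $Z_{\bar A}$ is removed from the conditioning.

All weights start at $1$, and the empty side always has weight $1$. At time $0$, both sides of~\eqref{eq:inv} equal $1$. If the message at step $t$ does not leave $A$, we keep the weight of $A$. Either nothing is added to $\Pi_A$, or the added message is a function of $(Z_{\bar A},\Pi_A^{t-1})$. In both cases the conditioning in~\eqref{eq:inv} is unchanged, so the inequality persists.

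Now let $A$ be the side that the message leaves, with the notation of Step 1. Define
\[
\rho_x=\E_0\big[\ell_x(Z_A)W_{A',x}^{t-1}\ \big|\ \Pi,K\big],\qquad
\phi_{t,x}=\min\Big\{1,\frac{(1+\theta)^tg_x(K)}{\rho_x}\Big\},\qquad
W_{A,x}^t=W_{A',x}^{t-1}\,\phi_{t,x},
\]
where $\phi_{t,x}=1$ if $\rho_x=0$. The new weight is $A$-local and satisfies~\eqref{eq:inv} by construction.

We also need to know how much this reweighting removes. The triple $(\Pi_{A'}^{t-1},K_{A'}^{t-1},Z_{\overline{A'}})$ determines $z_j$, $U$, $\Pi$ and $K$. The tower rule, inequality~\eqref{eq:inv} for $A'$, and (i) give
\[
\rho_x\le(1+\theta)^{t-1}\,\E_0\big[g_x(K_{A'}^{t-1})\ell_x(z_j)\mid\Pi,K\big]
\le(1+\theta)^{t-1}\,\E_0[h_x(U)\mid\Pi,K].
\]
Since $\rho_x(1-\phi_{t,x})=(\rho_x-(1+\theta)^tg_x(K))_+$, it follows that
\begin{equation}\label{eq:excess}
\rho_x(1-\phi_{t,x})\le(1+\theta)^{t-1}\big(\E_0[h_x(U)\mid\Pi,K]-(1+\theta)g_x(K)\big)_+ .
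\end{equation}

\subsubsection*{Step 4: Little probability is lost}

Let $V_x^t=\prod_{s\le t}\phi_{s,x}$. The weight of a prefix is a product of factors $\phi_{s,x}$ from distinct rightward steps. The weight of a suffix is a product of factors from distinct leftward steps. Hence, at step $t$,
\[
V_x^{t-1}\le W_{A',x}^{t-1}\,W_{\bar A,x}^{t-1}=W_{A',x}^{t-1}\,W_{\bar A,x}^t .
\]
Therefore
\begin{align*}
\E_x\big[V_x^{t-1}-V_x^t\big]
&\le\E_0\Big[\ell_x(Z_A)W_{A',x}^{t-1}(1-\phi_{t,x})\cdot\ell_x(Z_{\bar A})W_{\bar A,x}^t\Big]\\
&\le(1+\theta)^t\,\E_0\big[\rho_x(1-\phi_{t,x})\,g_x(R)\big].
\end{align*}
For the second line, condition on $(\Pi,K,R)$, under which the two factors are independent, and apply~\eqref{eq:inv} to $\bar A$. Combining this with~\eqref{eq:excess} and~\eqref{eq:drop}, and using $T\theta\le1/10$, we obtain
\[
\avg_x\E_x\big[V_x^{t-1}-V_x^t\big]\le2\theta(1+\theta)^{2T}\le3\theta .
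\]
Summing over $t$ gives $\avg_x\E_x[1-V_x^T]\le3/10$.

Finally, take $A=\{1,\dots,N-1\}$. The output $\hat p$ is a function of $(\Pi_A^T,z_N)$. Let $I_x=\one\{\dtv(\hat p,p_x)\le\eps/5\}$. Using $V_x^T\le W_{A,x}^T$, and then~\eqref{eq:inv}, (i) and (ii), we get
\[
\avg_x\E_x[V_x^TI_x]\le(1+\theta)^T\,\E_0\Big[\avg_xh_x(K_A^Tz_N)I_x\Big]\le2\theta\le\frac15 .
\]
The last inequality holds because $1\le N\le1/(10\theta)$. Since $I_x\le(1-V_x^T)+V_x^TI_x$, the average success probability is at most $3/10+1/5=1/2$. \qed

\subsection{Proof of Claim~\ref{cl:random}}

Choose all values $f_x(a)$ independently and uniformly. By Hoeffding's inequality, the bound on inner products fails with probability at most $M^2\exp(-2^L/(2M^2))<1/10$.

Set
\[
u=\gamma D/12,\qquad\Gamma=e^{\tau\kappa+3u}\le M^{1-\gamma/4}.
\]
For small $c$ we have $u\ge1$. Call a list $K$ \emph{typical for $x$} if $\ell_x(K)\le e^{|K|\kappa+u}$, and define
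\[
g_x(K)=\ell_x(K)\one\{K\text{ is typical for }x\},\qquad
h_x(U)=\min\{\ell_x(U),e^{|U|\kappa+2u}\}.
\]
Both functions are at most $\Gamma$ on lists of length at most $\tau+1$. Condition (i) holds because $\ell_x(z)\le2\le e^u$. When the inner products are as claimed, \eqref{eq:tv} shows that distinct members of $\cC_f$ are more than $2\eps/5$ apart. At most one $x$ then contributes to (ii), which follows from $\Gamma/M\le\theta$.

For (iii), first fix a repetition-free list $K$ of length at most $\tau$. In the rest of this proof, expectations are over $f$. The signs $bf_x(a)$, for $(a,b)\in K$, are independent and uniform, so $\E\ell_x(K)=1$. Reweighting by $\ell_x(K)$ makes them independent with mean $\eps$. Under that law, $\ln\ell_x(K)$ has mean $|K|\kappa$, and each of its summands ranges over an interval of length
\[
r=\ln\frac{1+\eps}{1-\eps}\in[2\eps,\,2.2\eps].
\]
Since $\tau r^2\le10D$, Hoeffding's inequality gives
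\begin{equation}\label{eq:tail}
\E\big[\ell_x(K)\one\{K\text{ is not typical for }x\}\big]\le e^{-u^2/(5D)}=M^{-\gamma^2/720}=:\xi .
\end{equation}

Define $\Delta_x(R,K,E)=g_x(R)h_x(KE)\one\{K\text{ or }E\text{ is not typical for }x\}$. When both $K$ and $E$ are typical, $h_x(KE)\le g_x(K)g_x(E)$. The left side of (iii) is therefore at most
\begin{equation}\label{eq:split}
\avg_i\avg_x\Delta_x(R,K,E_i)\ +\ \avg_x\ g_x(R)g_x(K)\Big(\avg_ig_x(E_i)-1-\theta\Big)_+ .
\end{equation}
We bound both terms simultaneously for all admissible lists. There are at most $(2^{L+1}+1)^\tau\le e^{\tau L}$ lists of length at most $\tau$.

For the first term, fix repetition-free $R,K,E$ with $|RKE|\le\tau$. The variables $\Delta_x(R,K,E)$ are independent over $x$ and lie in $[0,\Gamma]$. By~\eqref{eq:tail}, their means are at most $2\xi$. Apply Proposition~\ref{prop:chernoff} with $\lambda=1$ and $y=4\tau L$, and take a union bound over the triples. With probability at least $9/10$, every such triple satisfies
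\[
\avg_x\Delta_x(R,K,E)\le4\xi+4\Gamma\tau L/M .
\]

For the second term, fix admissible $R,K,E_1,\dots,E_M$ and a set $X\subseteq[M]$. Condition on the values of $f$ at the instances of $RK$. The variables $Y_{x,i}=g_x(R)g_x(K)g_x(E_i)$ are now independent over $(x,i)$. They lie in $[0,\Gamma]$ and have means at most $g_x(R)g_x(K)$. By Proposition~\ref{prop:chernoff} with $\lambda=\theta$, except with probability $e^{-3M\tau L}$,
\[
\sum_{x\in X}\sum_iY_{x,i}\le(1+\theta)M\sum_{x\in X}g_x(R)g_x(K)+3\Gamma M\tau L/\theta .
\]
There are at most $2^Me^{(M+2)\tau L}$ choices of $X$ and the lists. So, with probability at least $9/10$, the inequality holds for all of them. Take $X$ to be the set on which the positive part in~\eqref{eq:split} is nonzero, and divide by $M^2$. This bounds the second term by $3\Gamma\tau L/(\theta M)$.

With probability at least $7/10$, all three events hold. In that case \eqref{eq:split} is at most
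\[
4M^{-\gamma^2/720}+7M^{2c\gamma^2-\gamma/4+\gamma^2/1000},
\]
which is at most $\theta$ when $c$ is small enough. \qed

\subsection{Proof of Claim~\ref{cl:upper}}

Let $Z\sim p_x^k$ with $k\le2n^*$. For $x'\ne x$,
\begin{equation}\label{eq:false}
\E_x\ell_{x'}(Z)=\big(1+\eps^2\langle f_x,f_{x'}\rangle\big)^k\le e^{k/M}\le2 .
\end{equation}

For item 1, take $k=\lceil(1+\gamma)n^*\rceil$ and output the distribution of maximum likelihood. By Hoeffding's inequality, $\ell_x(Z)>M^{1+\gamma/2}$ except with probability $e^{-\gamma^2D/40}$. By~\eqref{eq:false} and Markov's inequality, some other index reaches this value with probability at most $2M^{-\gamma/2}$. The two probabilities sum to less than $1/3$.

For item 3, take $k=\lceil(1-2\gamma)n^*\rceil$, so that $n^*/2\le k\le n^*$. The learner works in rounds. In each round it stores $k$ new examples $Z$, and goes through the \emph{candidates} $x'$ with $\ell_{x'}(Z)\ge M$. It tests each candidate on $O(d/\eps^2)$ fresh examples, accepting if the average of $bf_{x'}(a)$ exceeds $\eps/2$. It outputs the first accepted candidate. The mean of $bf_{x'}(a)$ is $\eps$ for $x'=x$ and at most $\eps/M$ otherwise, so each test can be made to err with probability at most $M^{-7}$. The memory used is $k(L+1)+O(d)\le(1-\gamma)n^*L$.

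We bound from below the probability that $x$ is a candidate in a given round. Put $\mu=(1+\eps)/2$. Then $\ln\ell_x(Z)=k\kappa+r(Y-k\mu)$, where $Y\sim\mathrm{Bin}(k,\mu)$. Let $m=\lceil k(\mu+2\gamma\eps)\rceil\le k$. If $Y=m$, then
\[
\ln\ell_x(Z)\ge(1-2\gamma)D+4\gamma\eps^2k\ge D .
\]
By Proposition~\ref{prop:binomial}, together with $\mu(1-\mu)\ge3/16$ and $k\eps^2\le2D$,
\[
\P(Y=m)\ge\frac{\exp\big(-\frac{16}{3}k(2\gamma\eps+1/k)^2\big)}{k+1}
\ge\frac{e^{-86\gamma^2D-11}}{k+1}\ge M^{-90\gamma^2}.
\]

Imagine continuing the rounds until $x$ is accepted. The expected number of rounds is at most $2M^{90\gamma^2}$. By~\eqref{eq:false}, a round has at most $3$ candidates in expectation. By Wald's identity, the expected number of tests is at most $6M^{90\gamma^2}$, and the expected number of examples is $O(n^*M^{90\gamma^2})$. A wrong candidate is accepted with probability at most $6M^{90\gamma^2-7}\le6/M$. More than $M^{100\gamma^2}$ examples are needed with probability $O(n^*M^{-10\gamma^2})$. For small $c$, these sum to less than $1/3$. \qed

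\section{An Explicit Class Is Almost as Hard}
\label{sec:explicit}

We use the following construction of almost independent signs~\cite{NN93,AGHP92}. Let $d$ be even, and view an instance $a$ as an element of $\mathbb F_{2^L}$. Write the vector $(1,a,\dots,a^{d-1})$ as $dL$ bits in a fixed basis. Let $Q_a$ be the polynomial over $\mathbb F_2$ with these bits as coefficients. For $x=(x_1,x_2)\in\mathbb F_{2^{d/2}}^2$, define
\begin{equation}\label{eq:explicit}
f_x(a)=(-1)^{\operatorname{Tr}(x_2Q_a(x_1))},
\end{equation}
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Like every class of at most $2^d$ distributions, $\cC_f$ is learnable to accuracy $\eps/5$ from $O(d/\eps^2)$ examples.

\begin{theorem}[Formal version of Theorem~\ref{inf:explicit}]\label{thm:explicit}
Let $\eps\in(0,1]$ and $20d\le L\le2^{d/8}$. Put $v=\lfloor d/(8000\log_2(2/\eps))\rfloor$, and assume that $v\ge10$. For the family~\eqref{eq:explicit}, every line protocol with $N,T\le e^v/10$ that learns $\cC_f$ to accuracy $\eps/5$ has load at least $Lv/(3\eps^2)$. In particular, every $q$-pass learner with $qN\le e^v/20$ has memory at least $Lv/(6q\eps^2)$.
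\end{theorem}

\begin{proof}
Let $\tau=\lfloor v/\eps^2\rfloor$ and $\theta=e^{-v}$. We have $(\tau-3)(L-6d)\ge Lv/(3\eps^2)$. Since $M\ge(2/\eps)^{8000v}$, we also have $\tau(\tau+1)+2\le\theta M$. By Claim~\ref{cl:lower}, it suffices to show that $\cC_f$ is $(\tau,\theta)$-mixing.

\emph{Small bias.} Let $J$ be a nonempty set of at most $d$ instances. Vandermonde matrices are invertible, so $\sum_{a\in J}Q_a$ is a nonzero polynomial of degree less than $dL$. Averaging first over $x_2$ and then over $x_1$ gives
\begin{equation}\label{eq:bias}
\Big|\avg_x\prod_{a\in J}f_x(a)\Big|\le dL\,2^{-d/2}\le\delta:=2^{-d/4}\le(\eps/2)^{2000v}.
\end{equation}

\emph{Conditions (i) and (ii).} Put $s_x(K)=\sum_{(a,b)\in K}bf_x(a)$. In this proof, call $K$ \emph{typical for $x$} if $\eps|s_x(K)|\le100v$. Define
\[
g_x(K)=\ell_x(K)\one\{K\text{ is typical for }x\}\le e^{100v},\qquad
h_x(U)=\min\{\ell_x(U),2e^{100v}\}.
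\]
Both are at most $M$, and (i) holds. Suppose that $p_{x_0}$ is within $\eps/5$ of $\hat p$. By~\eqref{eq:tv}, every $x$ with the same property has $\langle f_x,f_{x_0}\rangle\ge1/5$. By~\eqref{eq:bias}, $\avg_x\langle f_x,f_{x_0}\rangle^2\le\delta+2^{-L}\le2\delta$. So at most a $50\delta$ fraction of the indices contribute to (ii), and $100\delta e^{100v}\le\theta$.

\emph{Few targets are atypical.} Let $k=1000v$, so that $2k\le d$. Fix a repetition-free list $E$ with $|E|\le\tau$. In the expansion of $s_x(E)^{2k}$, at most $(2k\tau)^k$ terms contain every entry an even number of times. The other terms are controlled by~\eqref{eq:bias}. By Markov's inequality, the fraction of $x$ for which $E$ is not typical is at most
\begin{equation}\label{eq:atyp}
\frac{(2k\eps^2\tau)^k+\delta(\eps\tau)^{2k}}{(100v)^{2k}}\le5^{-k}+200^{-2k}\le e^{-1600v}.
\end{equation}

\emph{A low-degree approximation.} Expand $\prod_{(a,b)\in E}(1+\zeta\eps bf_x(a))$ in powers of $\zeta$, and let $P_x(E)$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^k$. On the complex circle $|\zeta|=2$, the product has modulus at most $\exp(2\eps|s_x(E)|+2\eps^2\tau)$. If $E$ is typical for $x$, Cauchy's coefficient estimate therefore gives
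\[
|g_x(E)-P_x(E)|\le2^{-k}e^{202v}\le e^{-491v}.
\]
As a multilinear polynomial in the signs $bf_x(a)$, $P_x(E)$ has degree at most $k$ and constant term $1$. The squares of its coefficients sum to at most $(1+\eps^2)^\tau\le e^v$. Their absolute values sum to at most $w=\eps^{-k}e^v$, and $w^2\delta\le e^{-1384v}$. By~\eqref{eq:bias}, $\avg_xP_x(E)^2\le e^v+w^2\delta\le e^{2v}$. Applying Cauchy--Schwarz and~\eqref{eq:atyp} to the atypical targets, we get
\[
\avg_x|g_x(E)-P_x(E)|\le e^{-491v}+e^{-799v}.
\]

\emph{Condition (iii).} For $i\ne i'$, the lists $E_i$ and $E_{i'}$ share no instance. Thus $(P_x(E_i)-1)(P_x(E_{i'})-1)$ is multilinear, has degree at most $2k$, and has no constant term. Its average over $x$ is at most $w^2\delta$. The diagonal terms are at most $w^2$, so
\[
\avg_x\Big(\avg_iP_x(E_i)-1\Big)^2\le w^2(\delta+1/M)\le2e^{-1384v}.
\]
The last two displays imply $\avg_x|\avg_ig_x(E_i)-1|\le e^{-490v}$. The bound~\eqref{eq:split} is valid for the present $g_x$ and $h_x$ as well. Its two terms sum to at most $e^{200v}(4e^{-1600v}+e^{-490v})\le\theta$.
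\end{proof}

\section{Implications for Agnostic Learning}
\label{sec:agnostic}

An \emph{$\alpha$-agnostic} learner for $\cC$ with accuracy $\eps$ must, for every distribution $p$, achieve $\dtv(\hat p,p)\le\alpha\min_{p'\in\cC}\dtv(p',p)+\eps$ with probability at least $2/3$. For finite classes this task is called hypothesis selection. An \emph{agnostic classifier} for a set $\mathcal H$ of Boolean functions must, with probability at least $2/3$, output a function whose error exceeds the best error in $\mathcal H$ by at most $\eps$.

With $2^d$ hypotheses, $O(d/\eps^2)$ examples suffice for both tasks, with $\alpha=3$ in the first~\cite{DL01}. Hence $O(Ld/\eps^2)$ bits suffice in one pass. This is optimal.

\begin{corollary}[Formal version of Theorem~\ref{inf:agnostic}]
There is a constant $c'>0$ such that the following holds whenever $160\le d\le L$, $\eps\le1/10$, and $L/\eps\le2^{c'd}$. For each of the two tasks, there is a set of at most $2^d$ hypotheses, over $L$-bit instances, for which every $q$-pass learner with accuracy $\eps$ needs memory $\Omega(Ld/(q\eps^2))$ or $2^{\Omega(d)}$ examples. This holds for every $\alpha$, and for improper learners.
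\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\gamma=1/4$, with $\lfloor d/160\rfloor$ in place of $d$, and with $5\eps$ in place of $\eps$. This proves the statement for hypothesis selection.

For classification, take $\mathcal H=\{f_x\}$. Under $p_x$, the excess error of a function $\psi$ is $5\eps\,\P_a(\psi(a)\ne f_x(a))$. This is exactly the total variation distance between $p_x$ and the distribution $2^{-L-1}(1+5\eps b\psi(a))$. An agnostic classifier therefore learns $\cC_f$ to accuracy $\eps$.
\end{proof}

The entire memory cost can be due to robustness alone. To show this, we give each distribution a light atom that identifies it, as in~\cite{BBKL23}.

\begin{corollary}\label{cor:robust}
Under the hypotheses of Theorem~\ref{thm:main}, for every $\alpha\ge1$ there is a class of $2^d$ distributions that can be learned exactly, in one pass, with $d+1$ bits and $O(\alpha/\eps)$ examples. Every $\alpha$-agnostic learner for this class with accuracy $\eps/10$ obeys the lower bounds in item 2 of that theorem.
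\end{corollary}

\begin{proof}
Add a new domain point $\star_x$ for each $x\in[M]$. With $\eta=\eps/(10\alpha)$, take the distributions $(1-\eta)p_x+\eta\delta_{\star_x}$. In the realizable case, the learner waits for a point $\star_x$ and records $x$. Among $\lceil2/\eta\rceil$ examples, one arrives with probability at least $1-e^{-2}$. On the other hand, each $p_x$ is within $\eta$ of the new class. An $\alpha$-agnostic learner therefore learns $\cC_f$ to accuracy $\alpha\eta+\eps/10=\eps/5$.
\end{proof}

\section{Conclusions}

For finite classes of distributions, storing an optimal-size sample is the best general strategy for a sample-efficient one-pass learner. Broadcasting it is the best general strategy for a distributed one. Both statements hold up to a factor $1+o(1)$ when examples are long compared with the description of the target. We do not know whether the factor $1/q$ in the multi-pass bound is needed for these classes, or whether an explicit class attains the sharp constant.

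\appendix
\section{Additional Preliminaries}

We collect the standard facts used above. The first is the rectangle property of communication protocols.

\begin{proposition}\label{prop:rect}
Consider a deterministic line protocol and a side $A$. Every message that a player of $A$ sends or receives by step $t$, or sends at step $t+1$, is a function of $(Z_A,\Pi_A^t)$. If the examples are independent, then $Z_A$ and $Z_{\bar A}$ are independent given $\Pi_A^t$.
\end{proposition}

\begin{proof}
The players of $A$ can be simulated from their examples and the messages that enter $A$. By induction on $t$, we have $\Pi_A^t=\pi$ exactly when each of $A$ and $\bar A$, given the incoming messages listed in $\pi$, produces the outgoing messages listed in $\pi$. One of these conditions involves only $Z_A$, and the other only $Z_{\bar A}$.
\end{proof}

Hoeffding's inequality states that a sum of $k$ independent variables, each ranging over an interval of length $r$, exceeds its mean by $u$ with probability at most $\exp(-2u^2/(kr^2))$. The same bound holds for deviations below the mean. We also use the following form of the Chernoff bound.

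\begin{proposition}\label{prop:chernoff}
Let $Y$ be a sum of independent variables with values in $[0,\Gamma]$. For $\lambda\in(0,1]$ and $y>0$,
\[
\P\big(Y>(1+\lambda)\E Y+\Gamma y/\lambda\big)\le e^{-y}.
\]
\end{proposition}

\begin{proof}
By convexity, $\E e^{\lambda Y/\Gamma}\le\exp((e^\lambda-1)\E Y/\Gamma)$. Now use $e^\lambda-1\le\lambda(1+\lambda)$ and Markov's inequality.
\end{proof}

\begin{proposition}\label{prop:binomial}
For $Y\sim\mathrm{Bin}(k,\mu)$ with $0<\mu<1$, and an integer $0\le m\le k$,
\[
\P(Y=m)\ge\frac1{k+1}\exp\Big(-\frac{k(m/k-\mu)^2}{\mu(1-\mu)}\Big).
\]
\end{proposition}

\begin{proof}
The method of types gives $\P(Y=m)\ge e^{-k\,\mathrm{KL}(m/k\,\|\,\mu)}/(k+1)$~\cite[Section~11.1]{CT06}. The Kullback--Leibler divergence is at most the $\chi^2$ divergence.
\end{proof}

\end{document}
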